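\documentclass{ifacconf}

\usepackage{mathptmx}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsfonts}

\def\endproof{\hfill{$\blacksquare$}}
\def\bA{{\mathbf A}}
\def\bE{{\mathbf E}}
\def\cE{{\mathcal E}}
\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}
\def\cU{{\mathcal U}}
\def\cY{{\mathcal Y}}
\def\mR{{\mathbb R}}
\def\mZ{{\mathbb Z}}
\def\<{\leqslant}
\def\>{\geqslant}
\def\Tr{\mathop{\rm Tr}}
\def\im{\mathop{\rm im}}
\def\rT{{\rm T}}
\def\re{{\rm e}}
\def\sn{{| \! | \! |}}

\begin{document}

\begin{frontmatter}
\title{Universal Constant Factor Robust Filtering for Linear Discrete Time Varying Systems under Rotation Invariant Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider causal estimation of an output of a linear discrete time varying system whose noise has an uncertain probability law and whose matrices become known only as time goes on. We construct one linear filter which has no tuning parameters and uses only the past and present matrices. For every system, every horizon and every class of noises which is invariant under rotations of the whole noise sequence, its worst-case root mean square error is at most $3\sqrt2$ times that of the best linear filter designed for this class and horizon with full knowledge of the system. For anisotropy, relative entropy and Wasserstein balls about Gaussian white noise, the comparison extends to nonlinear filters. The order of the filter at time $k$ is $O(n\ln(m(k+2)))$, where $n$ and $m$ are the dimensions of the state and the noise. If only the $a$-anisotropic norms are of interest, a filter of order $2n$ achieves the factor $\sqrt5$ for all $0\< a\<+\infty$ and all horizons. Neither factor can be reduced below $2/\sqrt3$, and the Kalman filter admits no bound of this kind.
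\end{abstract}
\end{frontmatter}

\section{Introduction}

A filter which is optimal for white noise can perform poorly when the actual noise is correlated. The usual remedy is to specify a class of noise distributions and minimize the worst-case error over it. This replaces one assumption by several others. The designer has to choose a measure of statistical uncertainty, its admissible level and a time horizon. If the system is time varying, its matrices must also be known over the whole horizon before the first estimate is produced. The Kalman filter needs none of this information.

In the anisotropy-based theory (\cite{VKS_1995,VDK_2006}), the class is described by an entropy theoretic parameter $a$, and the resulting $a$-anisotropic norm moves from a scaled $\cH_2$-norm to the $\cH_\infty$-norm as $a$ increases. Optimal filters for this norm were studied for time invariant systems in (\cite{V_2014}), and suboptimal finite horizon filters in (\cite{YS_2014,TK_2016}). For Wasserstein balls, the finite horizon problem leads to a semidefinite program which grows with the horizon, and the stationary optimal filter is not rational (\cite{KHMH_2024}). Each of these filters is designed for one class of noises.

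The Anisotropic Norm Bounded Real Lemma (ANBRL) of Maximov, Kurdyukov and Vladimirov (\cite{MKV_2011}) was aimed at making the theory recursive in time. It replaces coupled forward and backward equations with a forward Riccati equation and a determinant inequality. However, the Riccati equation contains a scalar parameter $q$ whose appropriate value depends on $a$, on the horizon and on the future of the system. In filter design, this dependence cannot be removed: we will show that, for $0<a<+\infty$, exact optimality requires knowledge of future matrices.

The present paper shows that all this prior information is worth at most a constant factor. We supplement the Kalman filter with a cascade of correction stages, one for each value of $q$ on a geometric scale. Every stage stores an error weighting matrix of bounded norm and passes the excess to the next stage. On every horizon, the squared singular values of the resulting error operator are weakly majorized by $18$ times those of \emph{any} causal linear filter (Theorem~\ref{th:main}). Hence the filter is minimax to within the factor $3\sqrt2$ for all rotation invariant classes of noises at once. No stability, detectability or rank assumptions are made, and the order of the filter grows logarithmically in time. For the anisotropic norms alone, one stage is enough (Theorem~\ref{th:single}).

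The closest earlier results concern simultaneous approximation by triangular matrices. It was shown in (\cite{KLW_1992}) that one approximant can be nearly best in both the Frobenius and operator norms, and in (\cite{FF_1992}) that the central solution of the $\cH_\infty$ problem has this property. Our Lemma~\ref{lem:stage} adapts that estimate to a stage with an outflow and a growing level. Central solutions are those of minimum entropy; see (\cite{PI_1997}) for the time varying case. Other Schatten norms were treated by interpolation in (\cite{P_1992}). The mere existence of a simultaneously good approximant for a completely known matrix belongs to this circle of ideas, and we claim no priority for it. Our contribution is to achieve the bound for all classes and all horizons by a forward recursion of low order, without access to the future of the system. The spectral clipping used below is reminiscent of noncommutative stopping (\cite{C_1971}), and approximate majorization is an established way of handling many objectives at once (\cite{GM_2006}). Absolute $\cH_\infty$-bounds for the Kalman filter itself are known when the estimated signal is the noise-free measurement (\cite{HK_2001}). Here, this signal is arbitrary.

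Section~\ref{sec:systems} describes the systems and filters, and Section~\ref{sec:uncertainty} gives the background on uncertainty classes. The cascade is constructed in Section~\ref{sec:cascade} and analysed in Section~\ref{sec:main}. Section~\ref{sec:single} treats the filter of order $2n$. Section~\ref{sec:limits} contains lower bounds and a consequence for control, and Section~\ref{sec:conclusion} concludes. A subsidiary lemma on the Kalman filter is proved in the Appendix.

\section{Class of systems and filters}
\label{sec:systems}

Consider a linear discrete time varying system with state $x_k\in\mR^n$, noise $w_k\in\mR^m$, estimated output $z_k$ and measurement $y_k$:
\begin{equation}
\label{sys}
\begin{aligned}
x_{k+1}&=A_kx_k+B_kw_k,\qquad x_0=0,\\
z_k&=C_kx_k+D_kw_k,\\
y_k&=G_kx_k+H_kw_k .
\end{aligned}
\end{equation}
The matrices are real and otherwise arbitrary. An uncertain initial state can be generated by $w_0$, and a coloured nominal noise can be modelled by including its shaping filter in (\ref{sys}).

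A \emph{linear filter} produces estimates $\hat z_k=\sum_{i=0}^kK_{ki}y_i$. Given a horizon $N$, put
$$
w:=[w_0^\rT,\ldots,w_N^\rT]^\rT\in\mR^\ell,\qquad \ell:=m(N+1).
$$
The \emph{error matrix} $F$ of the filter has block rows $F_0,\ldots,F_N$ defined by $z_k-\hat z_k=F_kw$. The error matrices of all linear filters form an affine set $\cE_N$.

A rule which assigns a linear filter to every system is called a \emph{forward filter} if $K_{k0},\ldots,K_{kk}$ depend only on those matrices in (\ref{sys}) whose time index does not exceed $k$. The \emph{order} of a filter at time $k$ is the dimension of the measurement-dependent state which it carries to time $k+1$.

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Frobenius and operator norms, and $\sigma_1\>\sigma_2\>\ldots$ for singular values, completed with zeros. For a symmetric matrix $X$, let $|v|_X^2:=v^\rT Xv$, and let $X_+$ be obtained from $X$ by replacing its negative eigenvalues with zeros. All projectors are orthogonal, and empty matrices are allowed.

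\section{Anisotropic norm and rotation invariant uncertainty}
\label{sec:uncertainty}

If $w$ is random with $\bE(ww^\rT)=\Sigma$, then the total mean square error of a linear filter is $\Tr(F\Sigma F^\rT)$. A class of noises therefore acts on linear filters only through its second moment matrices.

\begin{defn}
A \emph{rotation invariant class} is a nonempty bounded set $\cK$ of positive semi-definite matrices of order $\ell$ such that $O\Sigma O^\rT\in\cK$ for all $\Sigma\in\cK$ and all orthogonal $O$. The associated worst-case root mean square (RMS) error and its optimal value are
$$
\|F\|_\cK:=\sup_{\Sigma\in\cK}\sqrt{\Tr(F\Sigma F^\rT)},\qquad
\gamma_N(\cK):=\inf_{F\in\cE_N}\|F\|_\cK .
$$
\end{defn}

The anisotropy $\bA(w)$ is the least relative entropy of the law of $w$ with respect to zero mean Gaussian laws with scalar covariance matrices. The $a$-anisotropic norm $\sn F\sn_a$ is the supremum of $(\bE|Fw|^2/\bE|w|^2)^{1/2}$ subject to $\bA(w)\< a$. Since zero mean Gaussian laws minimize the anisotropy for given second moments (\cite{VDK_2006}), we have $\sn F\sn_a=\|F\|_{\cK_a}$, where
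$$
\cK_a:=\{\Sigma\succeq0:\ \Tr\Sigma=1,\ \det(\ell\Sigma)\>\re^{-2a}\}.
$$
In particular, $\sn F\sn_0=\|F\|_2/\sqrt\ell$ and $\sn F\sn_{+\infty}=\|F\|_\infty$. The relative entropy and quadratic Wasserstein balls of radius $\rho$ about the standard Gaussian law correspond to the classes defined by
$$
\Tr\Sigma-\ln\det\Sigma\<\ell+2\rho,\qquad
\|\sqrt\Sigma-I\|_2\<\rho,
$$
respectively. All three classes are convex and compact.

We will use ANBRL in the following matrix form (\cite{MKV_2011}). If $0<a<+\infty$, $\gamma>0$ and $F^\rT F$ is not scalar, then $\sn F\sn_a\<\gamma$ if and only if
\begin{equation}
\label{ANBRL}
\ln\det(I-qF^\rT F)\>\ell\ln(1-q\gamma^2)+2a
\end{equation}
for some $0<q<\min(\gamma^{-2},\|F\|_\infty^{-2})$.

The class of all projectors of rank $p$ yields the squared norm
$$
\phi_p(F):=\sigma_1(F)^2+\ldots+\sigma_p(F)^2 .
$$
Parts (a) and (b) of the next lemma are standard; see (\cite{NKLF_2026}) for a recent study of the optimality of affine policies under correlated noise.

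\begin{lem}
\label{lem:classes}
Let $E,F\in\cE_N$.
\begin{itemize}
\item[(a)] If $\phi_p(E)\< c\,\phi_p(F)$ for all $p$, then $\|E\|_\cK^2\< c\|F\|_\cK^2$ for every rotation invariant class $\cK$.
\item[(b)] If $\cK$ is convex and compact, there is $\Sigma\in\cK$ such that, for the zero mean Gaussian noise with covariance $\Sigma$, every measurable causal filter has total mean square error at least $\gamma_N(\cK)^2$.
\item[(c)] If $\|E\|_2^2\< c_2\|F\|_2^2$ and $\|E\|_\infty^2\< c_\infty\|F\|_\infty^2$, then $\sn E\sn_a^2\<(c_2+c_\infty)\sn F\sn_a^2$ for all $a$.
\end{itemize}
\end{lem}
\begin{pf}
(a) Let $s_1\>\ldots\> s_\ell$ be the eigenvalues of $\Sigma$, and $s_{\ell+1}:=0$. By von Neumann's trace inequality, the maximum of $\Tr(FO\Sigma O^\rT F^\rT)$ over orthogonal $O$ is
$$
\sum_is_i\sigma_i(F)^2=\sum_p(s_p-s_{p+1})\phi_p(F),
$$
and the coefficients on the right are nonnegative.

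(b) The function $\Tr(F\Sigma F^\rT)$ is continuous, convex in $F$ and linear in $\Sigma$. Sion's minimax theorem gives $\gamma_N(\cK)^2=\max_{\Sigma\in\cK}\inf_{F\in\cE_N}\Tr(F\Sigma F^\rT)$. For a zero mean Gaussian noise, the conditional expectation of $z_k$ given $y_0,\ldots,y_k$ is linear, so the infimum is also one over all causal filters.

(c) For $\Sigma\in\cK_a$, put $t:=\Tr\sqrt{\Sigma/\ell}$. Then $t\>\re^{-a/\ell}$ by the arithmetic-geometric mean inequality, and $\|\sqrt\Sigma-tI/\sqrt\ell\|_2^2=1-t^2$. Hence
\begin{align*}
\|E\sqrt\Sigma\|_2^2
&\<\big(t\|E\|_2/\sqrt\ell+\sqrt{1-t^2}\,\|E\|_\infty\big)^2\\
&\<(c_2+c_\infty)\big(t^2\|F\|_2^2/\ell+(1-t^2)\|F\|_\infty^2\big).
\end{align*}
The last factor equals $\Tr(F\Sigma'F^\rT)$ for $\Sigma':=t^2I/\ell+(1-t^2)ff^\rT$, where $f$ is a leading unit eigenvector of $F^\rT F$. Since $\Tr\Sigma'=1$ and $\det(\ell\Sigma')\> t^{2\ell}\>\re^{-2a}$, we have $\Sigma'\in\cK_a$.
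\endproof
\end{pf}

\section{Cascade filter}
\label{sec:cascade}

\subsection{Kalman part}

We start from the Kalman filter in square root form. It represents the state as $x_k=\hat x_k+L_k\xi_k$, where $\xi_k$ is an unknown vector of dimension at most $n$. Initially, $\hat x_0=0$, and $L_0$, $\xi_0$ are empty. Put
$$
J_k:=[G_kL_k,\ H_k],\qquad e_k:=J_k^\dagger(y_k-G_k\hat x_k),
$$
where $\dagger$ denotes the pseudoinverse. Let the columns of $Z_k$ form an orthonormal basis of $\ker J_k$. Then
\begin{equation}
\label{split}
\begin{bmatrix}\xi_k\\ w_k\end{bmatrix}=e_k+Z_kv_k
\end{equation}
is an orthogonal decomposition into a measured part $e_k\in\im J_k^\rT$ and an unmeasured part with coordinates $v_k$. Accordingly, $z_k=z_k^\circ+R_kv_k$, where
$$
z_k^\circ:=C_k\hat x_k+[C_kL_k,\ D_k]e_k,\qquad R_k:=[C_kL_k,\ D_k]Z_k .
$$
The Kalman estimate is $z_k^\circ$, and its error matrix is denoted by $E^\circ$. The time update is
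\begin{align*}
\hat x_{k+1}&:=A_k\hat x_k+[A_kL_k,\ B_k]e_k,\\
L_{k+1}U_{k+1}&=[A_kL_k,\ B_k]Z_k,\qquad \xi_{k+1}:=U_{k+1}v_k,
\end{align*}
where the rows of $U_{k+1}$ form an orthonormal basis of the row space of $[A_kL_k,\ B_k]Z_k$. Finally, define
$$
T_k:=[U_k^\rT,\ 0]Z_k,\qquad \eta_k:=[U_k^\rT,\ 0]e_k,
$$
with $U_0$ and $v_{-1}$ empty. Since $e_k$ is orthogonal to $\im Z_k$,
\begin{equation}
\label{contr}
|T_kv+\eta_k|^2\<|v|^2+|e_k|^2\quad\mbox{for all }v,
\end{equation}
and $\|T_k\|_\infty\<1$. The scale of the problem is tracked by the forward Lyapunov equation
\begin{equation}
\label{Gamma}
\Gamma_k=T_k^\rT\Gamma_{k-1}T_k+R_k^\rT R_k,\qquad g_k:=\max_{i\< k}\|\Gamma_i\|_\infty,
\end{equation}
with $\Gamma_0=R_0^\rT R_0$. The following lemma is proved in the Appendix.

\begin{lem}
\label{lem:kalman}
Fix $N$, regard all signals as linear functions of $w\in\mR^\ell$, and write $v_k=V_k^\rT w$.
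\begin{itemize}
\item[(a)] The matrix $V_k$ has at most $m(k+1)$ columns, and they are orthonormal. There are projectors $I=\Pi_{-1}\succeq\Pi_0\succeq\ldots\succeq\Pi_N$ such that, for all $F\in\cE_N$,
\begin{equation}
\label{Pi}
\Pi_kV_{k-1}=V_kT_k^\rT,\qquad F_k\Pi_k=R_kV_k^\rT .
\end{equation}
\item[(b)] There is a subspace $\cY\subset\mR^\ell$ which is mapped by $w\mapsto(e_0,\ldots,e_N)$ isometrically onto $\prod_k\im J_k^\rT$, and on which
\begin{equation}
\label{back}
v_{k-1}=T_kv_k+\eta_k,\qquad v_N=0 .
\end{equation}
The measurements $y_0,\ldots,y_N$ vanish on $\cY^\perp$.
\item[(c)] For all $F\in\cE_N$, $g_N\<\|F\|_\infty^2$ and $\|E^\circ\|_2\<\|F\|_2$.
\end{itemize}
\end{lem}

Let $P$ be the projector onto $\cY$. By (b), all linear filters make the same error on $\cY^\perp$:
\begin{equation}
\label{common}
E(I-P)=F(I-P),\qquad E,F\in\cE_N .
\end{equation}

\subsection{Correction stage}

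A \emph{stage} operates on a time interval $[k_0,k_1]$ and produces an estimate $\hat v_k$ of $v_k$. At time $k$, it is given a number $\mu_k>0$, an \emph{inflow} $X_k\succeq0$, an \emph{outflow} $Y_k\succeq0$ and a vector $\check v_k$ which is a linear function of $e_0,\ldots,e_k$. Only $\check v_k$ depends on the noise. Starting from $S_{k_0-1}=0$ and $b_{k_0-1}=0$, the stage computes
\begin{align}
\label{predict}
\bar S_k&:=T_k^\rT S_{k-1}T_k,\qquad \bar b_k:=T_k^\rT(b_{k-1}+S_{k-1}\eta_k),\\
\label{store}
S_k&:=\bar S_k+X_k-Y_k,\\
\label{estimate}
\hat v_k&:=(\mu_kI-\bar S_k+Y_k)^{-1}(\bar b_k+Y_k\check v_k),\\
\label{b}
b_k&:=(\mu_kI-S_k)\hat v_k .
\end{align}
The stage is called \emph{admissible} if $\mu_k$ is nondecreasing and $0\preceq S_k\preceq\mu_kI/2$. In this case the inverse in (\ref{estimate}) exists. The number $1/\mu_k$ plays the role of $q$ in (\ref{ANBRL}).

\subsection{Interconnection of stages}

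At time $k$, the \emph{active levels} are the integers $j$ such that
\begin{equation}
\label{levels}
\epsilon_kg_k<3^j<3g_k,\qquad \epsilon_k:=\frac1{9m(k+1)^3}.
\end{equation}
If $g_k=0$, there are none; then $R_k=0$ and we put $\hat z_k:=z_k^\circ$. Each active level $j$ runs a stage with $\mu_k=2\cdot3^j$, whose variables carry the superscript $j$. The stage is discarded when its level ceases to be active, and a new stage is started whenever a level becomes active.

The matrices are computed from the lowest active level upwards. The inflow of the lowest level is $R_k^\rT R_k$, and
\begin{equation}
\label{clip}
Y_k^j:=(\bar S_k^j+X_k^j-3^jI)_+,\qquad X_k^{j+1}:=Y_k^j .
\end{equation}
The vectors are then computed downwards, with $\check v_k^j:=0$ at the highest active level and $\check v_k^j:=\hat v_k^{j+1}$ at the others. The output of the \emph{cascade filter} is
\begin{equation}
\label{output}
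\hat z_k:=z_k^\circ+R_k\hat v_k^{j_k},
\end{equation}
where $j_k$ is the lowest active level.

By (\ref{store}) and (\ref{clip}), $S_k^j$ is obtained by clipping the eigenvalues of $\bar S_k^j+X_k^j$ at $3^j$. Therefore
\begin{equation}
\label{full}
0\preceq S_k^j\preceq3^jI,\qquad S_k^jY_k^j=3^jY_k^j,
\end{equation}
and all stages are admissible. Summation of (\ref{store}) over the active levels up to an active level $h$ gives
\begin{equation}
\label{balance}
\sum_{j\< h}S_k^j+Y_k^h=\sum_{j\< h}\bar S_k^j+R_k^\rT R_k .
\end{equation}
By induction on $k$, using (\ref{Gamma}), both sides are at most $\Gamma_k$. For the highest active level $h$, we have $3^h\> g_k$, so that
$$
\bar S_k^h+X_k^h=S_k^h+Y_k^h\preceq\Gamma_k\preceq3^hI .
$$
Thus \emph{the highest level has no outflow}.

\section{Universal filtering theorem}
\label{sec:main}

\begin{thm}
\label{th:main}
The cascade filter is a forward filter whose order at time $k$ is at most $n(5+\log_3(m(k+1)^3))$. For every system (\ref{sys}) and every horizon $N$, its error matrix $E$ satisfies
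\begin{equation}
\label{major}
\phi_p(E)\<18\,\phi_p(F)
\end{equation}
for all $F\in\cE_N$ and all $p\>1$. Consequently,
\begin{equation}
\label{universal}
\|E\|_\cK\<3\sqrt2\,\gamma_N(\cK)
\end{equation}
for every rotation invariant class $\cK$.
\end{thm}

The competing filter in (\ref{universal}) may depend on $\cK$, on $N$ and on all the matrices of the system. By Lemma~\ref{lem:classes}(b), it may also be nonlinear if $\cK$ is convex and compact and the zero mean Gaussian noises with covariances in $\cK$ are admitted. This is so for the three balls of Section~\ref{sec:uncertainty}.

The proof rests on two estimates. The first bounds the error for which one stage is responsible, both in norm and in trace. Its trace bound involves the \emph{net} inflow $X_k-Y_k$, so that it telescopes along the cascade. The second shows that much flow can pass a given level only if every linear filter has large singular values.

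\begin{lem}
\label{lem:stage}
For an admissible stage on $[k_0,k_1]\subset[0,N]$, the quadratic form
$$
Q(w):=\sum_{k=k_0}^{k_1}\big(|v_k-\hat v_k|_{X_k}^2-|v_k-\check v_k|_{Y_k}^2\big),\qquad w\in\cY,
$$
has rank at most $m(k_1+1)$ and satisfies
\begin{align}
\label{Qnorm}
Q(w)&\<\mu_{k_1}|w|^2,\\
\label{Qtrace}
\Tr Q&\<2\sum_{k=k_0}^{k_1}\Tr\big(V_k^\rT PV_k(X_k-Y_k)\big).
\end{align}
\end{lem}
\begin{pf}
The rank bound holds because $Q$ depends only on $w_0,\ldots,w_{k_1}$.

Fix $e_0,\ldots,e_N$, and hence all $\eta_k$, $\hat v_k$ and $\check v_k$. Let $Q_k(v)$ be the sum defining $Q$, taken up to time $k$, in which $v_k$ is replaced with a free variable $v$ and the earlier $v_i$ are obtained from it by the recursion in (\ref{back}). Put $Q_{k_0-1}:=0$. Then
\begin{equation}
\label{Qrec}
Q_k(v)=Q_{k-1}(T_kv+\eta_k)+|v-\hat v_k|_{X_k}^2-|v-\check v_k|_{Y_k}^2 .
\end{equation}
Equations (\ref{store})--(\ref{b}) imply that $\bar b_k-X_k\hat v_k+Y_k\check v_k=b_k$. It follows by induction from (\ref{predict}) and (\ref{Qrec}) that
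$$
Q_k(v)=|v|_{S_k}^2+2b_k^\rT v+Q_k(0).
$$
In view of (\ref{b}), the maximum
$$
\psi_k:=\max_v\big(Q_k(v)-\mu_k|v|^2\big)
$$
is therefore attained at $v=\hat v_k$. At this point, the inflow term in (\ref{Qrec}) vanishes, whence
\begin{equation}
\label{psi}
\psi_k\< Q_{k-1}(T_k\hat v_k+\eta_k)-\mu_k|\hat v_k|^2 .
\end{equation}
In particular, $\psi_{k_0}\<0$. For $k>k_0$, we use $Q_{k-1}(v)\<\psi_{k-1}+\mu_{k-1}|v|^2$, inequality (\ref{contr}) and $\mu_{k-1}\<\mu_k$ to obtain
\begin{equation}
\label{dissip}
\psi_k\<\psi_{k-1}+\mu_{k-1}|e_k|^2 .
\end{equation}
Also, $|v_{k_1}|^2\<\sum_{k>k_1}|e_k|^2$ by (\ref{contr}) and (\ref{back}). Hence
$$
Q(w)\<\psi_{k_1}+\mu_{k_1}|v_{k_1}|^2\<\mu_{k_1}\sum_{k=0}^N|e_k|^2,
$$
which is (\ref{Qnorm}).

To prove (\ref{Qtrace}), put $Q^\circ(w):=\sum_{k=k_0}^{k_1}|v_k|^2_{X_k-Y_k}$. The right-hand side of (\ref{Qtrace}) is twice the trace of $Q^\circ$ on $\cY$. By Lemma~\ref{lem:kalman}(b), $\cY$ has an orthonormal basis of vectors for each of which only one $e_i$ is nonzero. It suffices to show that $Q(w)\<2Q^\circ(w)$ for such a vector. We have $v_k=0$ for $k\> i$ and $v_{i-1}=\eta_i$, while $\hat v_k$, $\check v_k$, $b_k$ and $Q_k(0)$ vanish for $k<i$.

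If $i>k_1$, then $Q(w)=Q^\circ(w)=|v_{k_1}|^2_{S_{k_1}}\>0$. If $i\< k_0$, then $Q^\circ(w)=0$, and (\ref{dissip}) gives $Q(w)\<\psi_{k_1}\<\psi_{k_0}\<0$. Finally, if $k_0<i\< k_1$, then $Q_{i-1}(v)=|v|^2_{S_{i-1}}$ and $Q^\circ(w)=|\eta_i|^2_{S_{i-1}}$. By (\ref{dissip}) and (\ref{psi}),
\begin{align*}
Q(w)\<\psi_{k_1}\<\psi_i
&\<|T_i\hat v_i+\eta_i|^2_{S_{i-1}}-\mu_i|\hat v_i|^2\\
&\<2|\eta_i|^2_{S_{i-1}},
\end{align*}
where the last step uses $2T_i^\rT S_{i-1}T_i\preceq\mu_iI$.
\endproof
\end{pf}

For an integer $h$, let $X_k^*$ denote the flow into the levels above $h$ at time $k$. That is, $X_k^*:=Y_k^h$ if $h$ is active, $X_k^*:=R_k^\rT R_k$ if $3^h\<\epsilon_kg_k$, and $X_k^*:=0$ if $3^h\>3g_k$.

\begin{lem}
\label{lem:overflow}
Let $F\in\cE_N$, $\tau:=\phi_p(F)/p$ and $\lambda:=3^h>\tau$. Then
\begin{equation}
\label{overflow}
\sum_{k=0}^N\Tr X_k^*\<\frac{3\lambda}{2(\lambda-\tau)}\,p\tau+\sum_{k=0}^Nm(k+1)\epsilon_kg_k .
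\end{equation}
\end{lem}
\begin{pf}
We first find matrices $M_k,M_k'\succeq0$ such that
\begin{equation}
\label{MM}
\begin{gathered}
F_k^\rT F_k\preceq M_k+M_k',\\
\sum_kM_k\preceq\tau I,\qquad \sum_k\Tr M_k'\< p\tau .
\end{gathered}
\end{equation}
Put $s:=\sigma_p(F)$, so that $s^2\<\tau$. By splitting each singular value as $\min(\sigma_i,s)+(\sigma_i-s)_+$, we write $F=F^\flat+F^\sharp$ with
$$
\|F^\flat\|_\infty\< s,\qquad
\|F^\sharp\|_2^2\<\sum_{i\< p}(\sigma_i^2-s^2)=p(\tau-s^2).
$$
If $0<s^2<\tau$, then, by convexity of the square, (\ref{MM}) holds for
$$
M_k:=\frac\tau{s^2}(F_k^\flat)^\rT F_k^\flat,\qquad
M_k':=\frac\tau{\tau-s^2}(F_k^\sharp)^\rT F_k^\sharp .
$$
Otherwise, one of $F^\flat$, $F^\sharp$ is zero, and (\ref{MM}) holds with the scalar factors omitted.

Now let $\Delta_k:=V_k(\sum_{j\< h}S_k^j)V_k^\rT$, where the sum is over the levels active at time $k$, and $\Delta_{-1}:=0$. By (\ref{full}), $0\preceq\Delta_k\preceq\frac32\lambda I$. The balance (\ref{balance}), with $X_k^*$ in place of $Y_k^h$, holds for every $h$, since the highest level has no outflow. A new stage starts empty, and a discarded stage takes away a positive semi-definite term. Hence (\ref{predict}) and (\ref{Pi}) yield
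$$
\Delta_k+V_kX_k^*V_k^\rT\preceq\Pi_k(\Delta_{k-1}+F_k^\rT F_k)\Pi_k .
$$
We compare the content of the cascade with the bounded part of the competitor by means of
$$
\Omega_k:=\Delta_k-\Pi_k\sum_{i\< k}M_i\,\Pi_k,\qquad
\omega_k:=\Tr(\Omega_k)_+,
$$
with $\Omega_{-1}=0$. Since $\Pi_k\Pi_{k-1}=\Pi_k$, it follows from (\ref{MM}) that
$$
\Omega_k+V_kX_k^*V_k^\rT\preceq\Pi_k(\Omega_{k-1}+M_k')\Pi_k .
$$
Recall that $\Tr\Omega_+$ is the maximum of $\Tr(\Theta\Omega)$ over $0\preceq\Theta\preceq I$. Therefore, for every such $\Theta$,
\begin{equation}
\label{test}
\Tr(\Theta\Omega_k)+\Tr(\Theta V_kX_k^*V_k^\rT)\<\omega_{k-1}+\Tr M_k' .
\end{equation}
Put $\kappa:=3\lambda/(2(\lambda-\tau))>1$. We claim that
\begin{equation}
\label{step}
\Tr X_k^*\<\kappa(\omega_{k-1}-\omega_k+\Tr M_k')+m(k+1)\epsilon_kg_k .
\end{equation}

Suppose first that $h$ is active or $3^h\>3g_k$. Let $\Theta$ project onto the positive spectral subspace of $\Omega_k$. Then $\Tr(\Theta\Omega_k)=\omega_k$ and $\Omega_k\preceq\frac32\lambda\Theta$, so that
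\begin{align*}
\tfrac32\lambda\Tr(\Theta V_kX_k^*V_k^\rT)
&\>\Tr(\Omega_kV_kX_k^*V_k^\rT)\\
&\>(\lambda-\tau)\Tr X_k^* .
\end{align*}
The last inequality is trivial if $X_k^*=0$. For an active $h$, it follows from $V_k^\rT\Omega_kV_k\succeq S_k^h-\tau I$ and the equality in (\ref{full}). Substitution into (\ref{test}) gives (\ref{step}).

Suppose next that $3^h\<\epsilon_kg_k$. Then $\Delta_k=0$, $\omega_k=0$ and $\tau<\epsilon_kg_k$. For $\Theta:=V_kV_k^\rT$, we have $\Tr(\Theta\Omega_k)\>-\tau m(k+1)$, and (\ref{test}) again implies (\ref{step}).

Summation of (\ref{step}) over $k$, with $\omega_{-1}=0\<\omega_N$, proves (\ref{overflow}).
\endproof
\end{pf}

\noindent{\bf Proof of Theorem~\ref{th:main}.}
All matrices computed at time $k$ depend only on the system matrices up to that time, and $\hat z_k$ is linear in $y_0,\ldots,y_k$. The vector $b_k^j$ enters the next step only through $U_{k+1}b_k^j$, which has dimension at most $n$. By (\ref{levels}), there are at most $4+\log_3(m(k+1)^3)$ active levels. Together with $\hat x_{k+1}$, this gives the bound on the order.

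Fix $N$, $F$ and $p$, and put $\tau:=\phi_p(F)/p$. If $\tau=0$, then all $R_k$ vanish by (\ref{Pi}), and $E=0$. Otherwise, choose $\lambda=3^h$ with
\begin{equation}
\label{choice}
\tfrac43\tau\<\lambda<4\tau .
\end{equation}
Consider all the stages started by time $N$, with their intervals cut off at $N$. By (\ref{output}), the squared error at time $k$ is the inflow term of the lowest level. The outflow term of each level equals the inflow term of the next one, and that of the highest level is zero. Hence, on $\cY$, the form $|Ew|^2$ is the sum of the forms $Q$ of Lemma~\ref{lem:stage} over all stages. The number $\phi_p(EP)$ is the largest trace of this sum on a subspace of $\cY$ of dimension at most $p$. We divide the stages into three groups.

\emph{Stages with $j>h$.} Their forms telescope to a positive semi-definite form, which therefore contributes at most its full trace. The bounds (\ref{Qtrace}) telescope in the same way. Thus the contribution is at most
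$$
2\sum_k\Tr(V_k^\rT PV_kX_k^*)\<2\sum_k\Tr X_k^* .
$$

\emph{Stages with $j\< h$ which are active at time $N$.} Their levels are distinct. By (\ref{Qnorm}), they contribute at most $p\sum_{j\< h}2\cdot3^j=3\lambda p$.

\emph{Stages with $j\< h$ whose last active time is $k-1<N$.} Since $g_k\> g_{k-1}$, such a stage satisfies $3^j\<\epsilon_kg_k$. Its form has rank at most $mk$ and eigenvalues at most $2\cdot3^j$. For a given $k$, the levels are distinct, so these stages contribute at most $3mk\epsilon_kg_k$.

We add the contributions and apply Lemma~\ref{lem:overflow}:
\begin{align*}
\phi_p(EP)
&\<3\lambda p+\frac{3\lambda}{\lambda-\tau}\,p\tau+5\sum_km(k+1)\epsilon_kg_k\\
&\<\frac{3\lambda^2}{\tau(\lambda-\tau)}\,\phi_p(F)+\frac{5\pi^2}{54}\,g_N .
\end{align*}
By (\ref{choice}), $(3\lambda-4\tau)(\lambda-4\tau)\<0$, which means that the first coefficient is at most $16$. The second is less than $1$, and $g_N\<\phi_p(F)$ by Lemma~\ref{lem:kalman}(c). Hence $\phi_p(EP)\<17\phi_p(F)$. Finally, (\ref{common}) gives
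\begin{equation}
\label{EE}
EE^\rT=EPE^\rT+F(I-P)F^\rT\preceq EPE^\rT+FF^\rT .
\end{equation}
The sum of the $p$ largest eigenvalues is monotone and subadditive, which proves (\ref{major}). Inequality (\ref{universal}) follows from Lemma~\ref{lem:classes}(a).
\endproof

\section{Fixed order filter for anisotropic norms}
\label{sec:single}

By Lemma~\ref{lem:classes}(c), the anisotropic norms are controlled by their two extreme members. This allows the cascade to be replaced with one stage which has no outflow and whose level follows $g_k$. Let $\hat z_k:=z_k^\circ$ and $b_k:=0$ as long as $g_k=0$, and afterwards
\begin{equation}
\label{single}
\begin{aligned}
\hat v_k&:=(2g_kI-T_k^\rT\Gamma_{k-1}T_k)^{-1}T_k^\rT(b_{k-1}+\Gamma_{k-1}\eta_k),\\
b_k&:=(2g_kI-\Gamma_k)\hat v_k,\qquad
\hat z_k:=z_k^\circ+R_k\hat v_k .
\end{aligned}
\end{equation}
Thus, the only matrix recursion added to the Kalman filter is (\ref{Gamma}).

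\begin{thm}
\label{th:single}
Equations (\ref{single}) define a forward filter of order at most $2n$. For every system (\ref{sys}), every horizon $N$ and every $0\< a\<+\infty$, its error matrix $E$ satisfies
$$
\sn E\sn_a\<\sqrt5\,\inf_{F\in\cE_N}\sn F\sn_a .
$$
For $a=0$ and $a=+\infty$, the factor can be replaced with $\sqrt2$ and $\sqrt3$, respectively.
\end{thm}
\begin{pf}
The state of the filter is $(\hat x_{k+1},U_{k+1}b_k)$. If $g_N=0$, then $E=0$. Otherwise, (\ref{single}) is an admissible stage with $X_k=R_k^\rT R_k$, $Y_k=0$, $S_k=\Gamma_k$ and $\mu_k=2g_k$, whose form is $Q(w)=|Ew|^2$. Since $E_k^\circ=R_kV_k^\rT$, Lemma~\ref{lem:stage} gives
$$
\|EP\|_\infty^2\<2g_N,\qquad \|EP\|_2^2\<2\|E^\circ P\|_2^2 .
$$
By (\ref{common}), (\ref{EE}) and Lemma~\ref{lem:kalman}(c), for all $F\in\cE_N$,
$$
\|E\|_\infty^2\<3\|F\|_\infty^2,\qquad
\|E\|_2^2\<2\|E^\circ\|_2^2\<2\|F\|_2^2 .
$$
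It remains to apply Lemma~\ref{lem:classes}(c).
\endproof
\end{pf}

\section{Limits of universality}
\label{sec:limits}

A linear filter is called \emph{$a$-optimal} if it minimizes $\sn\cdot\sn_a$ over $\cE_N$. The next proposition shows that some loss is unavoidable, and that Theorem~\ref{th:main} cannot be obtained by a suitable choice of a finite anisotropy level.

\begin{prop}
\label{prop:limits}
\mbox{}
\begin{itemize}
\item[(a)] For every $c<4/3$, there are a system and a horizon for which no linear filter is within the factor $\sqrt c$ of the optimum at both $a=0$ and $a=+\infty$.
\item[(b)] For any fixed $0<a<+\infty$, no forward filter is $a$-optimal for all systems on the horizon $N=2$.
\item[(c)] The ratio $\|E^\circ\|_\infty/\inf_{F\in\cE_N}\|F\|_\infty$ is unbounded over all systems and horizons. Moreover, for every $c$, there are a system, a horizon, an index $p$ and $F\in\cE_N$ such that $\phi_p(E)>c\,\phi_p(F)$ for every $a$-optimal $E$ with $0\< a<+\infty$.
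\end{itemize}
\end{prop}
\begin{pf}
In all the examples, the system stores $\theta:=w_0$ in its state and ignores the later noise. We omit zero rows and columns of the error matrices, which will never have a scalar $F^\rT F$. By (\ref{ANBRL}), an $a$-optimal $E$ with $0<a<+\infty$ then has the following property for some $0<q<\|E\|_\infty^{-2}$:
\begin{equation}
\label{maxdet}
\det(I-qE^\rT E)\>\det(I-qF^\rT F)
\end{equation}
for all $F\in\cE_N$ with $q\|F\|_\infty^2<1$. Indeed, take $q$ from (\ref{ANBRL}) for $E$ and $\gamma=\sn E\sn_a$. A matrix $F$ violating (\ref{maxdet}) would satisfy (\ref{ANBRL}) with a smaller $\gamma$.

With a square matrix $\Phi$ of order $M=N+1$, we associate the system $y_k=\theta_k$, $z_k=(\Phi\theta)_k$. Its error matrices are $\Phi-K$ with $K$ lower triangular, and $E^\circ$ is the strictly upper triangular part $\Phi^\circ$ of $\Phi$.

(a) For $0<\rho<1$, let $\Phi$ be the upper triangular Toeplitz matrix with the first row
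$$
-\rho,\quad 1-\rho^2,\quad(1-\rho^2)\rho,\quad(1-\rho^2)\rho^2,\ \ldots
$$
It is a contraction, since its symbol is a Blaschke factor. Summation of the squared row norms gives $\Tr(I-\Phi\Phi^\rT)\<1$, so that $\|\Phi^\circ\|_2^2=(1-\rho^2)M+O(1)$. The lower triangular matrix $\Xi:=2I+\Phi^\rT$ satisfies
$$
\Xi\Xi^\rT\succeq I,\qquad \Tr(\Xi\Xi^\rT-I)\<4(1-\rho)M .
$$
For $E\in\cE_N$, the strictly upper triangular part of $E\Xi$ is that of $2\Phi-(I-\Phi\Phi^\rT)$, whence $\|E\Xi\|_2\>2\|\Phi^\circ\|_2-1$. If $E$ is within the factor $\sqrt c$ at both ends, then $\|E\|_2^2\< c\|\Phi^\circ\|_2^2$ and $\|E\|_\infty^2\< c$, and so
$$
\|E\Xi\|_2^2\< c\|\Phi^\circ\|_2^2+4c(1-\rho)M .
$$
If this is possible for all $M$, then $c\>4(1+\rho)/(5+\rho)$, which tends to $4/3$ as $\rho\to1$.

(b) Let $\theta=(\theta_1,\theta_2,\theta_3)$, $y_0=y_2=0$, $y_1=\theta_1$, and
$$
z_0=\theta_1+\theta_2,\qquad z_1=\theta_2,\qquad z_2=d\theta_3,
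$$
where $d>1$ appears only in $C_2$. The error matrix has the rows $(1,1,0)$, $(x,1,0)$ and $(x',0,d)$. For a forward filter, $x$ does not depend on $d$. The norm is even and convex in $x'$, so optimality is preserved on putting $x'=0$. The determinant in (\ref{maxdet}) is then
$$
\big(1-(3+x^2)q+(1-x)^2q^2\big)(1-qd^2),
$$
and its stationarity in $x$ gives $x=-q/(1-q)$ with $0<q<d^{-2}$. Thus $0<|x|<1/(d^2-1)$, which cannot hold for all $d$.

(c) Let $\Phi$ have zero diagonal and the entries $\Phi_{ki}=1/(\pi(i-k))$ elsewhere. It is a contraction by Hilbert's inequality. Testing on a constant vector gives $\beta:=\|\Phi^\circ\|_\infty\>(\ln M-1)/\pi$, which proves the first assertion.

Now put $d^2:=\beta^2(1+\|\Phi^\circ\|_2^2)$ and take $p\> d^2$ parallel copies of this system. Precede them by a step without measurements, at which the output is $d$ times a noise coordinate used nowhere else. Every error matrix has the form $d\oplus\tilde E$, and the Kalman filter has $\tilde E^\circ=\Phi^\circ\otimes I_p$. For an $a$-optimal filter with $0<a<+\infty$, (\ref{maxdet}) holds with $q<d^{-2}$, and
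$$
q\|\tilde E\|_2^2\<-\ln\det(I-q(\tilde E^\circ)^\rT\tilde E^\circ)
\<\frac{q\|\tilde E^\circ\|_2^2}{1-q\beta^2}.
$$
Since $\tilde E-\tilde E^\circ$ and $\tilde E^\circ$ have disjoint supports,
$$
\|\tilde E-\tilde E^\circ\|_2^2\<\frac{\beta^2}{d^2-\beta^2}\,p\|\Phi^\circ\|_2^2=p .
$$
This also holds for $a=0$, when $\tilde E=\tilde E^\circ$. The norm $\sqrt{\phi_p}$ does not exceed $\|\cdot\|_2$, so $\sqrt{\phi_p(E)}\>(\beta-1)\sqrt p$. On the other hand, the zero filter has $\phi_p(F)\< d^2+p\<2p$. It remains to take $M$ large.
\endproof
\end{pf}

For control, there is no forward counterpart of Theorem~\ref{th:main}. Suppose a control $u_0$ is chosen after observing $y_0=w_0$, and the only nonzero output is $z_1=u_0\pm w_0$, with the sign revealed at time $1$. The optimal cost is zero for both signs, but no $u_0$ achieves it for both. Universality with respect to the noise class does carry over when the plant is known.

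\begin{cor}
\label{cor:control}
Let a control $u_k$ enter the first two equations of (\ref{sys}) linearly. For every such plant and horizon, there is a linear causal output feedback controller, depending on the whole model, whose closed-loop matrix $E$ satisfies $\|E\|_\cK\<3\sqrt2\|F\|_\cK$ for every rotation invariant class $\cK$ and the closed-loop matrix $F$ of every linear causal output feedback controller.
\end{cor}
\begin{pf}
Let $F_{zw}$, $F_{zu}$, $F_{yw}$ be the open-loop input-output matrices. Since the map from $u$ to $y$ is strictly causal, the closed-loop matrices are $F_{zw}+F_{zu}KF_{yw}$, with an arbitrary block lower triangular $K$. Let $\cU_k$ be spanned by the columns of $F_{zu}$ with time index at least $k$, and $\cY_k$ by the rows of $F_{yw}$ with time index at most $k$. The variable term ranges over
$$
\sum_k\cU_k\otimes\cY_k=\bigoplus_k(\cU_k\ominus\cU_{k+1})\otimes\cY_k .
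$$
After an orthogonal change of output coordinates, this is a filtering problem for a system which receives the whole of $w$ at a preliminary step. At that step, the component of $F_{zw}w$ in $\cU_0^\perp$ is estimated without measurements. At step $k$, its component in $\cU_k\ominus\cU_{k+1}$ is estimated from the blocks $0,\ldots,k$ of $F_{yw}w$. Pad the outputs with zeros to a common dimension and apply (\ref{major}). Deleting the added rows and columns does not increase $\phi_p(E)$, and Lemma~\ref{lem:classes}(a) completes the proof.
\endproof
\end{pf}

\section{Conclusion}
\label{sec:conclusion}

We have studied robust filtering for linear discrete time varying systems when the uncertainty class, the horizon and the future of the system are all unknown.

Exact anisotropy-optimal filtering cannot be carried out forward in time for $0<a<+\infty$. Nevertheless, one forward filter of logarithmically growing order is within the factor $3\sqrt2$ of the best linear filter for every rotation invariant class and every horizon. For the anisotropic norms, the order $2n$ and the factor $\sqrt5$ suffice.

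We have not determined the best factors, which are at least $2/\sqrt3$. It also remains open whether all rotation invariant classes can be served by a forward filter whose order is bounded in time.

\begin{thebibliography}{99}

\bibitem[Cuculescu(1971)]{C_1971}
I.~Cuculescu. Martingales on von Neumann algebras. \emph{J. Multivariate Anal.}, 1:17--27, 1971.

\bibitem[Foias and Frazho(1992)]{FF_1992}
C.~Foias and A.E.~Frazho. Commutant lifting and simultaneous $H^\infty$ and $L^2$ suboptimization. \emph{SIAM J. Math. Anal.}, 23:984--994, 1992.

\bibitem[Goel and Meyerson(2006)]{GM_2006}
A.~Goel and A.~Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. \emph{Algorithmica}, 44:301--323, 2006.

\bibitem[Hassibi and Kailath(2001)]{HK_2001}
B.~Hassibi and T.~Kailath. $H^\infty$ bounds for least-squares estimators. \emph{IEEE Trans. Automat. Control}, 46:309--314, 2001.

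\bibitem[Kaftal et~al.(1992)]{KLW_1992}
V.~Kaftal, D.~Larson, and G.~Weiss. Quasitriangular subalgebras of semifinite von Neumann algebras are closed. \emph{J. Funct. Anal.}, 107:387--401, 1992.

\bibitem[Kargin et~al.(2024)]{KHMH_2024}
T.~Kargin, J.~Hajar, V.~Malik, and B.~Hassibi. Distributionally robust Kalman filtering over finite and infinite horizon. arXiv:2407.18837, 2024.

\bibitem[Maximov et~al.(2011)]{MKV_2011}
E.A.~Maximov, A.P.~Kurdyukov, and I.G.~Vladimirov. Anisotropic norm bounded real lemma for linear discrete time varying systems. \emph{Proc. 18th IFAC World Congress}, 2011. arXiv:1208.4081.

\bibitem[Nyl\"of et~al.(2026)]{NKLF_2026}
J.~Nyl\"of, D.~Kuhn, J.~Lygeros, and G.~Ferrari-Trecate. Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise. arXiv:2609.27653, 2026.

\bibitem[Peters and Iglesias(1997)]{PI_1997}
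M.A.~Peters and P.A.~Iglesias. Minimum entropy control for discrete-time time-varying systems. \emph{Automatica}, 33:591--605, 1997.

\bibitem[Pisier(1992)]{P_1992}
G.~Pisier. Interpolation between $H^p$ spaces and non-commutative generalizations.~I. \emph{Pacific J. Math.}, 155:341--368, 1992.

\bibitem[Timin and Kurdyukov(2016)]{TK_2016}
V.N.~Timin and A.P.~Kurdyukov. Suboptimal anisotropic filtering in a finite horizon. \emph{Automation and Remote Control}, 77:1--20, 2016.

\bibitem[Vladimirov(2014)]{V_2014}
I.G.~Vladimirov. Anisotropy-based optimal filtering in linear discrete time invariant systems. arXiv:1412.3010, 2014.

\bibitem[Vladimirov et~al.(2006)]{VDK_2006}
I.G.~Vladimirov, P.~Diamond, and P.~Kloeden. Anisotropy-based robust performance analysis of finite horizon linear discrete time varying systems. \emph{Automation and Remote Control}, 67:1265--1282, 2006.

\bibitem[Vladimirov et~al.(1995)]{VKS_1995}
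I.G.~Vladimirov, A.P.~Kurdyukov, and A.V.~Semyonov. Anisotropy of signals and the entropy of linear stationary systems. \emph{Doklady Math.}, 51:388--390, 1995.

\bibitem[Yaesh and Stoica(2014)]{YS_2014}
I.~Yaesh and A.-M.~Stoica. Linear time-varying anisotropic filtering and its application to nonlinear systems state estimation. \emph{Proc. European Control Conference}, 2014.

\end{thebibliography}

\appendix
\section{Orthogonal coordinates of the Kalman filter}

\noindent{\bf Proof of Lemma~\ref{lem:kalman}.}
Let $\delta_k:=(I-U_k^\rT U_k)v_{k-1}$ be the part of $v_{k-1}$ which does not enter $\xi_k$. By (\ref{split}), the map
$$
(v_{k-1},w_k)\mapsto(\delta_k,e_k,v_k)
$$
is an isometry onto $\ker U_k\times\im J_k^\rT\times\mR^{\dim v_k}$, and
\begin{equation}
\label{inverse}
v_{k-1}=\delta_k+U_k^\rT\xi_k=\delta_k+\eta_k+T_kv_k .
\end{equation}
Composition of these maps shows that, for each $k\< N$,
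\begin{equation}
\label{coords}
(\delta_0,\ldots,\delta_k,\ e_0,\ldots,e_k,\ v_k,\ w_{k+1},\ldots,w_N)
\end{equation}
is a system of orthonormal coordinates in $\mR^\ell$. This proves the assertion on the columns of $V_k$. Furthermore, $y_k=G_k\hat x_k+J_ke_k$, where $\hat x_k$ is linear in $e_0,\ldots,e_{k-1}$. Hence $(y_0,\ldots,y_k)$ and $(e_0,\ldots,e_k)$ are linear functions of each other.

(a) Let $\Pi_k$ set the coordinates $\delta_i$ and $e_i$ in (\ref{coords}) to zero and preserve the others. These projectors decrease in $k$. On the range of $\Pi_k$, equation (\ref{inverse}) reads $v_{k-1}=T_kv_k$, which is the first equality in (\ref{Pi}). On the same range, $y_0,\ldots,y_k$ and $z_k^\circ$ vanish, so that every linear filter makes the error $R_kv_k$. This is the second equality.

(b) Let $\cY$ be defined by $\delta_0=0,\ldots,\delta_N=0$ and $v_N=0$. The assertions follow from (\ref{inverse}) and from (\ref{coords}) with $k=N$, since all $e_k$ vanish on $\cY^\perp$.

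(c) By (\ref{Pi}), $E_k^\circ=F_k\Pi_k$, whence $\|E^\circ\|_2\<\|F\|_2$. Induction on $k$, using (\ref{Gamma}) and (\ref{Pi}), gives
$$
V_k\Gamma_kV_k^\rT=\Pi_k\sum_{i\< k}F_i^\rT F_i\,\Pi_k\preceq\|F\|_\infty^2I,
$$
and so $g_N\<\|F\|_\infty^2$.
\endproof

\end{document}
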